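\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\dd{\,{\rm d}}
\def\TV{{\rm TV}}
\def\PP{{\cal P}}
\def\QQ{{\cal Q}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fct}[thm]{Fact}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{The size of linear samplers for Cauchy integrals of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many independent Cauchy variables a fixed linear combination
needs in order to imitate the integral of $(1,x,\dots,x^d)$ against Cauchy
motion. Mahalanabis and \v{S}tefankovi\v{c} used $O(d^2/\eps)$ variables to
preserve the $L_1$-norms of degree-$d$ polynomials up to a factor $1\pm\eps$.
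They guessed that $d^2\ln(1/\delta)$ samples suffice to come within distance
$\delta$ of the integral itself.

We show that preserving the norms takes $\Theta(d/\sqrt{\eps})$ variables, and
more precisely $(\pi/4+o(1))\,d/\sqrt{\eps}$ as $d\to\infty$ and $\eps\to0$.
Total variation distance $\delta$, for $\delta$ below a constant, takes
$\Theta(d^2/\delta)$ variables. The lower bounds allow arbitrary coefficient
vectors. They do not apply to non-linear samplers.

For polynomials of degree $d$ in each of $k$ variables, with $k$ fixed, the two
answers are $d^k\eps^{-2k/(k+3)}$, up to a power of $\ln(1/\eps)$, and
$\Theta(d^{k(k+1)}\delta^{-k})$.
\end{abstract}

\section{Introduction}

Let $\PP$ be the space of real polynomials of degree at most $d$, where
$d\geq1$, with the norm $\|p\|=\int_0^1|p(x)|\dd x$. Let ${\cal L}$ be Cauchy
motion and let
$$
X=\int_0^1(1,x,\dots,x^d)\dd{\cal L}(x).
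$$
We identify a vector $v\in\R^{d+1}$ with the linear functional on $\PP$ whose
values on the monomials are the coordinates of $v$. Then $X(p)$ has the Cauchy
distribution $C(0,\|p\|)$. Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08},
building on~\cite{Ind06}, reduced the estimation of $L_1$-distances between
piecewise polynomial densities to sampling $X$. They sample $X$ exactly for
$d=1$, and for larger $d$ they replace it by a Riemann sum. Our aim is to find
out how far any replacement of this kind can go.

A {\em linear sampler of size $r$} is a random vector
\begin{equation}\label{esampler}
Y=Z_1v_1+\dots+Z_rv_r,
\end{equation}
where the $v_j$ are arbitrary fixed vectors and the $Z_j$ are independent from
$C(0,1)$. The variable $Y(p)$ is from $C(0,\Phi(p))$, where
$\Phi(p)=\sum_j|v_j(p)|$. We measure a sampler in two ways. It has
{\em distortion $\eps$} if
$$
(\forall p\in\PP)\ \ (1-\eps)\|p\|\leq\Phi(p)\leq(1+\eps)\|p\|,
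$$
that is, if $p\mapsto(v_j(p))_j$ is an almost isometric embedding of $\PP$ into
$\ell_1^r$. It has {\em error $\delta$} if
$$
\TV(X,Y):=\sup_E|P(X\in E)-P(Y\in E)|\leq\delta.
$$
Lemma~5.3 of~\cite{MS08} obtains distortion $\eps$ with size $O(d^2/\eps)$.
Question~5.8 of~\cite{MS08} asks for the cost of sampling $X$, and suggests
$d^2\ln(1/\delta)$ samples for error $\delta$.

The same definitions make sense for polynomials on $[0,1]^k$ of degree at most
$d$ in each variable. Then $X$ is the integral of the vector of monomials
against the Cauchy random measure (see~\cite{ST94}, Chapter~3). All we use about
it is that $E[e^{iX(p)}]=e^{-\|p\|}$. Let $r_k(d,\eps)$ be the least size of a
sampler with distortion $\eps$, and let $r_k^{\TV}(d,\delta)$ be the least size
of a sampler with error $\delta$. For fixed $k$, all $d\geq1$, all
$\eps\leq1/2$, and all $\delta$ below a constant depending on $k$, we prove
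\begin{align*}
r_1(d,\eps)&=\Theta(d/\sqrt\eps),&
r_k(d,\eps)&=\widetilde\Theta\big(d^k\eps^{-2k/(k+3)}\big),\\
r_1^{\TV}(d,\delta)&=\Theta(d^2/\delta),&
r_k^{\TV}(d,\delta)&=\Theta\big(d^{k(k+1)}\delta^{-k}\big).
\end{align*}
Here $\widetilde\Theta$ hides a power of $\ln(1/\eps)$, in the upper bound only.
The constant in the first bound tends to $\pi/4$ as $d\to\infty$ and
$\eps\to0$. In that limit, weighted evaluation at Chebyshev nodes is optimal
among all linear embeddings, including the leading constant.

The best earlier upper bound on $r_1$ that we know, uniformly in $d$, is
$O(d/\eps)$. This is a Marcinkiewicz--Zygmund inequality (see~\cite{Zyg02},
Chapter~X, for the trigonometric case and~\cite{KKP17}, Lemma~3.1, for the
algebraic one; cf.~\cite{MMM22} for random nodes). The recent theorem of Reis and
Rothvoss~\cite{RR26} on general subspaces of $L_1$ gives $r_k=O(d^k/\eps^2)$.
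For a subspace of fixed dimension $N$ the worst-case size is of order
$\eps^{-2(N-1)/(N+2)}$, with constants depending on $N$. Here the lower bound,
for Euclidean space, is from~\cite{BLM89} and the upper bound is
from~\cite{BL88,Mat96,Sie23}. Thus the orders $d$ (the dimension) and
$\eps^{-1/2}$ (a smooth planar section) are familiar lower bounds separately. We
show that they multiply, and that the exponent of $\eps$ is governed by the
number of variables and not by the dimension of $\PP$. Approximation
by~\eqref{esampler} is also a standard way to simulate stable
vectors~\cite{BNR93,MN94,DN02}. We are not aware of earlier matching bounds on
its total variation error.

The paper is organized as follows. In Section~\ref{sblocks} we find many
low-dimensional subspaces of $\PP$ that compete for the vectors of a sampler. In
Section~\ref{sone} we determine the distortion in one variable; in
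Section~\ref{stv} we determine the total variation error, and show that random
coefficients do not give a logarithmic dependence on $\delta$ either; in
Section~\ref{smany} we treat distortion in several variables. Two technical
proofs are in the appendix.

\section{Local blocks}\label{sblocks}

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may
change from line to line. We write $|\cdot|$ for the Euclidean norm and $\sigma$
for the uniform probability measure on the sphere $S^k\subset\R^{k+1}$. The
tools of this section give the following bound, and we reuse them for the other
lower bounds.

\begin{pro}\label{plower}
For all $d\geq1$ and $\eps\in(0,1/2]$ we have
$r_k(d,\eps)\geq c\,d^k\eps^{-2k/(k+3)}$.
\end{pro}

The first lemma provides about $d^k$ subspaces, which we call blocks. Each
consists of a bump multiplied by the affine functions.

\begin{lem}\label{lblocks}
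There are $M\geq cd^k$ linear maps $B_a:\R^{k+1}\to\PP$ and even functions
$\rho_a:S^k\to[0,C_0]$, where $C_0$ depends only on $k$, such that
\begin{equation}\label{eblock}
\|B_au\|=\int|u\cdot\omega|\,\rho_a(\omega)\dd\sigma(\omega).
\end{equation}
Moreover, the polynomials $F_a=B_a(1,0,\dots,0)$ satisfy
$\int\max_a|F_a|\geq cM$.
\end{lem}

\begin{proof}
We work on $[-1,1]^k$, which only affects the constants. Let
$q=\lceil d/(k+2)\rceil$. The Chebyshev polynomial $T_q$ has at least $cq$ zeros
in $[-3/4,3/4]$, and they are at least $c/q$ apart. For such a zero $z$ let
$f_z(x)=T_q(x)/(q(x-z))$. From $T_q(\cos\theta)=\cos q\theta$ we have
$|T_q|\leq1$ on $[-1,1]$ and $|T_q'(z)|\geq q$. We also have $|T_q'|\leq Cq$ and
$|T_q''|\leq Cq^2$ on $[-7/8,7/8]$. Therefore
$$
|f_z(x)|\leq\frac{C}{1+q|x-z|}\ \ \mbox{on }[-1,1],\qquad
|f_z(x)|\geq c\ \ \mbox{if }|x-z|\leq c/q.
$$
For each $k$-tuple $a=(z_1,\dots,z_k)$ of these zeros let $\xi=q(x-a)$ and
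$$
F_a(x)=q^k\prod_{i=1}^kf_{z_i}(x_i)^{k+2},\qquad
(B_au)(x)=F_a(x)\,\big(u\cdot(1,\xi)\big).
$$
The degree in each variable is at most $(k+2)(q-1)+1\leq d$. The $|F_a|$ are at
least $cq^k$ on disjoint cubes of side $c/q$, which gives the last claim.

In the variable $\xi$, the measure $|F_a|\dd x$ has density at most
$C|(1,\xi)|^{-(k+2)}$. Substitute $\omega=(1,\xi)/|(1,\xi)|$, for which
${\rm d}\sigma=c|(1,\xi)|^{-(k+1)}\dd\xi$. This gives~\eqref{eblock} with a
bounded function supported on a hemisphere. We take $\rho_a$ to be its even
part.
\end{proof}

The $v_j$ need not be point evaluations, so one $v_j$ may act on many blocks.
The next lemma lets us charge it to just one. The argument with random signs is
a standard one for copies of $\ell_1^M$ in $L_1$ (cf.~\cite{Dor75}).

\begin{lem}\label{lhome}
Let $F_1,\dots,F_M\in\PP$ be non-zero and consider a sampler with distortion
$\eps<1$. For each $j$ let $w_j=\max_a|v_j(F_a)|$, and let $a(j)$ be an index
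attaining the maximum. Then
$$
\sum_jw_j\geq\frac{(1-\eps)^2}{1+\eps}\cdot
\frac{\left(\int\max_a|F_a|\right)^2}{\sum_a\|F_a\|}.
$$
\end{lem}

\begin{proof}
Let $G=\sum_a\pm F_a$ with independent uniform signs. By Jensen's inequality,
$E|G(x)|\geq\max_a|F_a(x)|$. Using the Cauchy--Schwarz inequality twice,
\begin{align*}
(1-\eps)\int\max_a|F_a|\leq E[\Phi(G)]
&\leq\sum_j\Big(w_j\sum_a|v_j(F_a)|\Big)^{1/2}\\
&\leq\Big(\sum_jw_j\Big)^{1/2}\Big(\sum_a\Phi(F_a)\Big)^{1/2}.
\end{align*}
It remains to use $\Phi(F_a)\leq(1+\eps)\|F_a\|$.
\end{proof}

For the blocks of Lemma~\ref{lblocks} we have $\|F_a\|\leq C_0$. Hence, for any
sampler with distortion $1/2$,
\begin{equation}\label{ew}
cM\leq\sum_jw_j\leq CM\qquad\mbox{and}\qquad\max_jw_j\leq C.
\end{equation}

Inside a block we use the method of Bourgain, Lindenstrauss, and
Milman~\cite{BLM89}. It rests on two classical formulas
(see, e.\,g.,~\cite{LLW22}, equation~(6) and Lemma~2.1).

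\begin{fct}\label{fsphere}
Let $\nu$ be a finite signed measure on $S^k$.
\begin{enumerate}
\item The map $\nu\mapsto\int|u\cdot\omega|\dd\nu(\omega)$ multiplies the
spherical harmonic component of even degree $l$ by a number of absolute value at
least $c(1+l)^{-(k+3)/2}$.
\item For $t\in(0,1)$, the Poisson operator $\Pi_t$, whose kernel is
$(1-t^2)(1+t^2-2t\,u\cdot\omega)^{-(k+1)/2}$, multiplies the component of degree
$l$ by $t^l$.
\end{enumerate}
\end{fct}

\begin{lem}\label{lharm}
Let $\rho:S^k\to[0,C_0]$ be even, let $y_1,\dots,y_r\in\R^{k+1}$, and let
$$
\Delta(u)=\sum_j|u\cdot y_j|-\int|u\cdot\omega|\,\rho(\omega)\dd\sigma(\omega).
$$
Then
$\|\Delta\|_{L_2(\sigma)}\geq c\min\big(1,\sum_j|y_j|^2\big)^{(k+3)/(2k)}$.
\end{lem}

\begin{proof}
We may assume that $r\geq1$ and that all $y_j$ are non-zero. Let $\nu$ put mass
$|y_j|/2$ at each of the points $\pm y_j/|y_j|$. Let $t=e^{-h}$, where
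$h\in(0,1]$. The kernel of $\Pi_t^2=\Pi_{t^2}$ is positive, and is at least
$(2h)^{-k}$ on the diagonal. Thus
$\|\Pi_t\nu\|_2^2\geq ch^{-k}\sum_j|y_j|^2$, while $\|\Pi_t\rho\|_2\leq C_0$.
Take $h^k$ to be a small constant times $\min(1,\sum_j|y_j|^2)$, so that
$\|\Pi_t\nu\|_2\geq C_0+1$. As $\nu$ and $\rho$ are even, Fact~\ref{fsphere}
gives
$$
1\leq\|\Pi_t\nu-\Pi_t\rho\|_2
\leq C\|\Delta\|_2\sup_{l\geq0}e^{-hl}(1+l)^{(k+3)/2}
\leq Ch^{-(k+3)/2}\|\Delta\|_2,
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plower}]
By~\eqref{ew} we have $r\geq cM$ and $\sum_jw_j^2\geq cM^2/r$. So some block $a$
has $\sum_{j:a(j)=a}w_j^2\geq cM/r$. Apply Lemma~\ref{lharm} to $\rho_a$ and the
vectors $y_j=B_a^Tv_j$, $j=1,\dots,r$. We have $|y_j|\geq w_j$ when $a(j)=a$.
Also $|\Delta(u)|=\big|\Phi(B_au)-\|B_au\|\big|\leq C_0\eps$ on $S^k$. Hence
$\eps\geq c(M/r)^{(k+3)/(2k)}$.
\end{proof}

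In the remaining sections we often pass to angular variables. Let $D=d+1$, and
associate with $p\in\PP$ the function
\begin{equation}\label{eangle}
g(\theta)=p(x_1,\dots,x_k)\prod_{i=1}^k\frac{\sin\theta_i}{2},\qquad
x_i=\frac{1-\cos\theta_i}{2}.
\end{equation}
This is a linear bijection from $\PP$ onto the trigonometric polynomials that
are odd and of degree at most $D$ in each variable. It satisfies
$\|p\|=\int_{[0,\pi]^k}|g|$. We need the inequalities of Bernstein and Zygmund
(see~\cite{Zyg02}, Chapter~X).

\begin{fct}\label{fbern}
If $g$ is a trigonometric polynomial of degree at most $D$ in each variable,
then $\|\partial_ig\|_\infty\leq D\|g\|_\infty$ and
$\|\partial_ig\|_1\leq D\|g\|_1$. The norms are taken over the torus. If $g$ is
odd or even in each variable, they may be taken over $[0,\pi]^k$.
\end{fct}

\section{Distortion in one variable}\label{sone}

In this section $k=1$, as in~\cite{MS08}.

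\begin{thm}\label{tone}
For all $d\geq1$ and $\eps\in(0,1/2]$,
$$
c\,\frac{d}{\sqrt\eps}\leq r_1(d,\eps)\leq
\frac{\pi}{4}\cdot\frac{d+1}{\sqrt\eps}+Cd.
$$
Moreover, $r_1(d,\eps)\sqrt\eps/d\to\pi/4$ when $d\to\infty$ and $\eps\to0$, at
any relative rate.
\end{thm}

The upper bound is attained by the midpoint rule in the angular variable.

\begin{lem}\label{lcheb}
Suppose that $t:=\pi D/r\leq1$. Let $\theta_j=(j-1/2)\pi/r$ and
$x_j=(1-\cos\theta_j)/2$. The sampler given by
$$
v_j=\Big(1+\frac{t^2}{48}\Big)\frac{\pi\sin\theta_j}{2r}\,(1,x_j,\dots,x_j^d),
\qquad j=1,\dots,r,
$$
has distortion $t^2/16+Ct^3$.
\end{lem}

The matching lower bound is proved in the appendix. There we construct a
polynomial that is annihilated by several of the heavier $v_j$ at once. At this
polynomial $\Phi$ has a corner, whereas the true norm is smooth.

\begin{lem}\label{lsharp}
For any sequence of samplers with degrees $d\to\infty$, distortions $\eps\to0$,
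and sizes $r$, we have $\liminf r\sqrt\eps/d\geq\pi/4$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{tone}]
The first inequality is Proposition~\ref{plower}. If
$1/t\geq1/(4\sqrt\eps)+C'$, then $t^2(1+2C't)\leq t^2/(1-C't)^2\leq16\eps$. For
a large constant $C'$ this gives $t\leq1$ and $t^2/16+Ct^3\leq\eps$, so
Lemma~\ref{lcheb} yields the second inequality. The limit follows from the
second inequality and Lemma~\ref{lsharp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lcheb}]
Let $g\neq0$ be given by~\eqref{eangle} and let $h=\pi/r$. Since $|g|$ is even,
we may work on the whole circle with the $2r$ nodes $\pm\theta_j$. Let $\Lambda$
be the $h$-periodic function with
$$
\Lambda(\theta_1+uh)=-\frac{h^2}{2}\Big(u^2-u+\frac16\Big),\qquad u\in[0,1].
$$
It has mean zero and takes values in $[-h^2/12,h^2/24]$. In the sense of
distributions,
$$
\Lambda''=h\sum\delta_{\pm\theta_j}-1,\qquad
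|g|''={\rm sgn}(g)\,g''+2\sum_z|g'(z)|\,\delta_z,
$$
where $z$ runs over the sign changes of $g$. Therefore
\begin{equation}\label{epeano}
h\sum|g(\pm\theta_j)|-\|g\|_1
=2\sum_z|g'(z)|\,\Lambda(z)+\int\Lambda\,{\rm sgn}(g)\,g''.
\end{equation}
The measure $|g|''$ has total mass zero, so
$2\sum_z|g'(z)|\leq\|g''\|_1\leq D^2\|g\|_1$. Hence the first term on the right
of~\eqref{epeano} lies between $-t^2\|g\|_1/12$ and $t^2\|g\|_1/24$.

By Rolle's theorem, $g''$ vanishes between $z$ and the second sign change after
$z$. These arcs cover the circle twice, so $\sum_z|g''(z)|\leq2\|g'''\|_1$. Thus
the variation of ${\rm sgn}(g)\,g''$ is at most $5\|g'''\|_1\leq5D^3\|g\|_1$.
The function $\Lambda$ has a periodic primitive bounded by $h^3$. Integrating by
parts, the second term has absolute value at most $5t^3\|g\|_1$.

The relative error of the midpoint rule is therefore in
$[-t^2/12-5t^3,\,t^2/24+5t^3]$. The factor $1+t^2/48$ centers this interval, up
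to $O(t^3)$.
\end{proof}

\begin{rem}
Theorem~5.1 of~\cite{MS08} approximates all $L_1$-distances among $m$ densities,
each with $n$ pieces of degree $d$, to relative error $\eps$ with probability
$1-\delta$. It uses $O(m(m+n)d^3\eps^{-3}\ln(m/\delta))$ operations. Its proof
needs only the distortion of the sampler, and one sample costs $O(dr)$
operations. With the (precomputed) vectors of Lemma~\ref{lcheb} the count becomes
$O\big((mnd^2\eps^{-1/2}+m^2)\,\eps^{-2}\ln(m/\delta)\big)$.
Theorem~\ref{tone} says that the sampler cannot be made smaller by more than a
constant factor. It is not a lower bound for other algorithms for this problem.
\end{rem}

\section{Total variation distance}\label{stv}

Small distortion concerns only the one-dimensional marginals of $Y$. The joint
distribution is harder to imitate. When ${\cal L}$ makes one very large jump, the
vector $X$ reveals the position of that jump accurately, while $Y$ has only $r$
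positions to offer. We show that this accounts for the whole error, up to a
constant factor.

\begin{thm}\label{ttv}
For every $k\geq1$ there is $\delta_0>0$ such that for all $d\geq1$ and
$\delta\in(0,\delta_0]$,
$$
c\,d^{k(k+1)}\delta^{-k}\leq r_k^{\TV}(d,\delta)\leq C\,d^{k(k+1)}\delta^{-k}.
$$
In particular, $r_1^{\TV}(d,\delta)=\Theta(d^2/\delta)$ in this range.
\end{thm}

The lower bound comes from the following lemma, in which $M$ is the number of
blocks in Lemma~\ref{lblocks}.

\begin{lem}\label{ltube}
If a sampler of size $r$ has error $\delta\leq1/10$, then for every $R\geq CM$,
\begin{equation}\label{etube}
\delta\geq c_1M/R-CrR^{-(k+1)},
\end{equation}
where $c_1>0$ depends only on $k$.
\end{lem}

For the upper bound, let $\QQ_i$ be the partition of $[0,\pi]^k$ into $2^i$
congruent boxes obtained by halving the coordinates in cyclic order. For a box
$Q$ let $v_Q(p)=\int_Qg$, with $g$ as in~\eqref{eangle}. Let
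$Y_i=\sum_{Q\in\QQ_i}Z_Qv_Q$.

\begin{lem}\label{lsplit}
If $2^i\geq CD^k$, then $\TV(Y_i,Y_{i+1})\leq CD^{k+1}2^{-i/k}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{ttv}]
Take $R=c_1M/(2\delta)$ in~\eqref{etube}, which is allowed when $\delta_0$ is
small. We get $r\geq c\,\delta R^{k+1}\geq c\,d^{k(k+1)}\delta^{-k}$.

For every $p$ we have $\sum_{Q\in\QQ_i}|v_Q(p)|\to\|p\|$, so $Y_i\to X$ in
distribution. Total variation distance is lower semicontinuous under this
convergence. Summing Lemma~\ref{lsplit} over the levels $i,i+1,\dots$ gives
$\TV(Y_i,X)\leq CD^{k+1}2^{-i/k}$. This is at most $\delta$ once
$2^i\geq CD^{k(k+1)}\delta^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ltube}]
If $\|p\|=1$, then $P(|X(p)|>1)=1/2$ and $P(|Y(p)|>1)=(2/\pi)\arctan\Phi(p)$.
These differ by at most $1/10$, so $\Phi(p)\in[1/2,3/2]$. Thus the sampler has
distortion $1/2$ and~\eqref{ew} holds.

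For each $j$ with $w_j>0$ let $y_j=B_{a(j)}^Tv_j$, so that $|y_j|\geq w_j$. Let
$$
E_j=\big\{z:\ |B_{a(j)}^Tz|>R,\ \ {\rm dist}(B_{a(j)}^Tz,\,\R y_j)\leq K\big\},
\qquad E=\bigcup_jE_j.
$$
Here $K\geq1$ is a large constant, and we may assume $R\geq8K$.

We first bound $P(Y\in E)$ from below. The vector $N_j=B_{a(j)}^TY-Z_jy_j$ is
independent of $Z_j$, and its coordinates are Cauchy variables of scale at most
$3C_0/2$. So $P(|N_j|>K)\leq1/4$ for large $K$. The event
$A_j=\{|Z_j|w_j>2R\}$ has probability between $cw_j/R$ and $w_j/R$. Since
$R\geq CM$, these probabilities sum to at most $1/4$. The events
$$
A_j\cap\{|N_j|\leq K\}\cap\bigcap_{i\neq j}A_i^c
$$
are disjoint and imply $Y\in E$. By independence, the $j$-th of them has
probability at least $P(A_j)/2$. Using~\eqref{ew} we get
$P(Y\in E)\geq c_1M/R$.

Next we bound $P(X\in E_j)$ from above. Let $a=a(j)$. Let $X'$ be an independent
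Cauchy vector in $\R^{k+1}$ with characteristic function
$\exp(-\int|u\cdot\omega|(C_0-\rho_a)\dd\sigma)$. For large $K$ we have
$P(|X'|\leq K)\geq1/2$. By~\eqref{eblock}, the vector $W=B_a^TX+X'$ has
characteristic function $e^{-\gamma|u|}$ for a constant $\gamma$. Its density is
therefore $C(\gamma^2+|z|^2)^{-(k+2)/2}$. Hence
$$
P(X\in E_j)\leq2P\big(|W|>R/2,\ {\rm dist}(W,\R y_j)\leq2K\big)
\leq C\int_{R/4}^\infty\frac{{\rm d}s}{s^{k+2}}\leq\frac{C}{R^{k+1}}.
$$
A union bound over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lsplit}]
Let $r=2^i$. By Fact~\ref{fbern} there is a partition $\QQ_{i_0}$ with
$M_0\leq CD^k$ boxes, on each of which every $g$ varies by at most
$\|g\|_\infty/2$. We call these boxes coarse. We may assume $r\geq2M_0$.

As in Lindeberg's method, we pass from $Y_i$ to $Y_{i+1}$ by splitting one box
at a time. Suppose that $Q$ is split into $Q'$ and $Q''$. Then
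$$
Z_{Q'}v_{Q'}+Z_{Q''}v_{Q''}=Zv_Q+Wv,
$$
where $Z=(Z_{Q'}+Z_{Q''})/2$, $W=(Z_{Q'}-Z_{Q''})/2$, and $v=v_{Q'}-v_{Q''}$.
Both $Z$ and $W$ are from $C(0,1)$, and $(Z,W)$ has the same distribution as
$(Z,-W)$. Let $U$ be the contribution of the other current boxes. We have to
compare $U+Zv_Q$ with $U+Zv_Q+Wv$.

For each other current box $J$ write $Z_J=G_J/|H_J|$, with independent standard
normal variables $G_J,H_J$. In the $a$-th coarse box, let $J_a$ be the box of
this kind with the least $|H_J|$, and let $\eta_a$ be that least value. By
symmetry, $(J_a)_a$ is independent of $(\eta_a)_a$. Each minimum is over at
least $r/(2M_0)$ variables, and $P(|H_J|>s)\leq e^{-cs}$. So
$E[\eta_a^2]\leq C(M_0/r)^2$.

One of the $J_a$ lies in a coarse box where $|g|$ attains its maximum. Together
with Fact~\ref{fbern} this gives
$$
|v(p)|\leq CDr^{-1-1/k}\|g\|_\infty\leq CDr^{-1/k}\max_a|v_{J_a}(p)|.
$$
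By the Hahn--Banach theorem, $v=\sum_ab_av_{J_a}$ with
$\sum_a|b_a|\leq CDr^{-1/k}$. We choose the $b_a$ as functions of $(J_a)_a$
alone. Then $\tau=(\sum_ab_a^2\eta_a^2)^{1/2}$ satisfies
$$
E[\tau]\leq E[\tau^2]^{1/2}\leq CDr^{-1/k}M_0/r.
$$

Adding $Wv$ to $U$ is the same as adding $Wb_a\eta_a$ to each $G_{J_a}$.
Condition on $Z$, on $|W|$, on all the $H_J$, and on the $G_J$ of the boxes that
were not selected. What is left to compare is $N(0,I)$ with the equal mixture of
$N(\mu,I)$ and $N(-\mu,I)$, where $|\mu|=|W|\tau$. The first-order terms cancel,
so by Taylor's formula their distance is at most $\min(1,C|\mu|^2)$. Since $W$
is independent of $\tau$, one split costs at most
$$
E[\min(1,CW^2\tau^2)]\leq C\,E[\tau]\leq CD^{k+1}r^{-1-1/k}.
$$
There are $r$ splits.
\end{proof}

One could try to hide the positions by choosing the nodes at random. This does
not lead to the guess of~\cite{MS08} either.

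\begin{pro}\label{prandom}
Let $k=1$ and $d\geq1$. Allow $v_1,\dots,v_r$ in~\eqref{esampler} to be random,
with any joint distribution independent of the $Z_j$. If $\TV(X,Y)\leq\delta$
and $\delta$ is below an absolute constant, then $r\geq c\,\delta^{-1/4}$.
\end{pro}

\begin{proof}
Now $\Phi$ is random. If $\|p\|=1$ and $s>0$, then
$E[e^{-s\Phi(p)}]=E[\cos(sY(p))]$ is within $2\delta$ of $e^{-s}$. Using $s=1$
and $s=2$ we get $E[(e^{-\Phi(p)}-e^{-1})^2]\leq4\delta$.

Let $B$ be the single block that Lemma~\ref{lblocks} gives for degree one. It is
injective. Let $T(u)=\Phi(Bu)/\|Bu\|$. By Fubini's theorem, some outcome of the
$v_j$ has $\int(e^{-T}-e^{-1})^2\dd\sigma\leq4\delta$. For this outcome,
$T\in[1/2,2]$ on more than half of the circle, and hence at two orthogonal unit
vectors. By the triangle inequality $T\leq C$ everywhere, and so
$\int(T-1)^2\dd\sigma\leq C\delta$.

The vectors $y_j=B^Tv_j$ satisfy $\sum_j|y_j|\geq c$, since $T\geq1/2$
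somewhere. Thus $\sum_j|y_j|^2\geq c/r$, and Lemma~\ref{lharm} gives
$\sqrt\delta\geq c/r^2$.
\end{proof}

\begin{rem}
Theorem~\ref{ttv} and Proposition~\ref{prandom} concern linear combinations of
Cauchy variables. They do not refute the guess of~\cite{MS08} for general
algorithms. Indeed, for $d=1$ the rejection sampler of~\cite{MS08} is exact and
has constant expected cost.
\end{rem}

\section{Distortion in several variables}\label{smany}

For $k\geq2$ the lower bound of Proposition~\ref{plower} is much smaller than
the size $(d/\sqrt\eps)^k$ of a product of one-dimensional rules. The lower bound
turns out to be close to the truth.

\begin{thm}\label{tmany}
Let $k\geq2$ be fixed. For all $d\geq1$ and $\eps\in(0,1/2]$,
$$
c\,d^k\eps^{-2k/(k+3)}\leq r_k(d,\eps)\leq
C\,d^k\eps^{-2k/(k+3)}\big(\ln(1/\eps)\big)^{k(k+1)/(k+3)}.
$$
The upper bound is attained by point evaluations with positive weights.
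\end{thm}

The proof reduces to one class of functions that does not depend on $d$. For a
smooth function $f$ on $[0,1]^k$ let
$$
\|f\|_*=\sup_\beta\,(2\pi)^{-|\beta|}\|\partial^\beta f\|_\infty,
$$
where $\beta$ ranges over all multi-indices and $|\beta|=\sum_i\beta_i$. The next
lemma is proved in the appendix. We use independent random quadratures on small
cells, as~\cite{BL88,Mat96} do for linear functions.

\begin{lem}\label{lquad}
Let $1/h\geq2$ be an integer. There is a probability measure $\mu$ on $[0,1]^k$,
supported on at most $Ch^{-k}$ points, such that for all smooth $f$,
$$
\Big|\int|f|\dd\mu-\int|f(y)|\dd y\Big|
\leq Ch^{(k+3)/2}\big(\ln(1/h)\big)^{(k+1)/2}\|f\|_*.
$$
\end{lem}

\begin{proof}[Proof of Theorem~\ref{tmany}]
The lower bound is Proposition~\ref{plower}. For the upper bound, divide
$[0,\pi]^k$ into $D^k$ cubes $J$ of side $\pi/D$, and put a scaled copy of $\mu$
on each of them. Let $f_J$ be the restriction of $g$ to $J$, rescaled to the
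unit cube. By Fact~\ref{fbern},
$$
\sum_J{\rm vol}(J)\,\|\partial^\beta f_J\|_1
=(\pi/D)^{|\beta|}\int_{[0,\pi]^k}|\partial^\beta g|\leq\pi^{|\beta|}\|p\|.
$$
On the unit cube we have
$\|f\|_\infty\leq\sum_{\gamma\in\{0,1\}^k}\|\partial^\gamma f\|_1$, by applying
the one-dimensional inequality in each variable. Replacing the supremum over
$\beta$ by a sum, we get
$$
\sum_J{\rm vol}(J)\,\|f_J\|_*
\leq\sum_\beta\sum_\gamma(2\pi)^{-|\beta|}\pi^{|\beta|+|\gamma|}\|p\|\leq C\|p\|.
$$
So the resulting sampler has size at most $CD^kh^{-k}$ and distortion
$Ch^{(k+3)/2}(\ln(1/h))^{(k+1)/2}$. It remains to take $1/h$ to be a large
constant times $\eps^{-2/(k+3)}(\ln(1/\eps))^{(k+1)/(k+3)}$, rounded up.
\end{proof}

\begin{que}
Is a logarithmic factor necessary in Theorem~\ref{tmany}? For random
coefficients and $k=1$, the exponent of $1/\delta$ lies between $1/4$ and $1$.
What is its value?
\end{que}

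\section{Appendix}

\subsection{The constant $\pi/4$}

The blocks of Section~\ref{sblocks} lose constant factors. We replace them by
long, almost disjoint windows that use only a small part of the available
degree.

\begin{proof}[Proof of Lemma~\ref{lsharp}]
All limits refer to the given sequence of samplers. We first pass to a
subsequence realizing the $\liminf$; after that we are free to pass to further
subsequences. Through~\eqref{eangle} we regard the $v_j$ as functionals on the
odd trigonometric polynomials of degree at most $D$, with
$\|g\|=\int_0^\pi|g|$.

Fix $\eta\in(0,1/10)$ and let $\lambda=1-2\eta$. Let $V$ have density
$(1-\cos\eta s)/(\pi\eta s^2)$. Let $U$ be independent of $V$ and uniform on
$[0,L]$, where $L=2\pi K/\lambda$. We fix the integer $K$ so large that
$P(U+V\in[0,L])>1-\eta$. The density of $U+V$ is $W(s)=P(s-L\leq V\leq s)/L$,
and so
\begin{equation}\label{eperiod}
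\sum_{i\in\Z}W(s+iL)=1/L\qquad\mbox{for all }s.
\end{equation}
In this proof $c$ and $C$ may depend on $\eta$, but the constant in $O(\eta)$ is
absolute.

\medskip\noindent{\bf Step 1: choosing a window.}
Place $M=\lfloor(\pi-2\eta)D/L\rfloor$ consecutive intervals
$I_a=[\theta_a,\theta_a+L/D]$ in $[\eta,\pi-\eta]$. Convolve the indicator of
$I_a\cup(-I_a)$ with the Fej\'er kernel of degree $\lfloor\eta D\rfloor$,
multiply by $\sin\theta$, and normalize to norm $1$. The result $F_a$ is odd, is
non-negative on $[0,\pi]$, and has degree at most $\eta D+1$.

Let $W_a$ be the density of the probability measure $F_a\dd\theta$ on $[0,\pi]$
in the variable $s=D(\theta-\theta_a)$. The Fej\'er kernel of degree $l-1$ is
$\sin^2(l\theta/2)/(2\pi l\sin^2(\theta/2))$. After rescaling, our kernel
therefore tends locally uniformly to the density of $V$, and is at most
$C/(1+s^2)$ over a period. Every point of $[0,\pi]$ is at least as far from
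$-I_a$ as from $I_a$ on the circle, and $\sin\theta_a\geq\sin\eta$. It follows
that, uniformly in $a$,
\begin{equation}\label{ewindow}
W_a\to W\ \mbox{locally uniformly},\qquad W_a(s)\leq C/(1+s^2).
\end{equation}
In particular $\int\max_aF_a\geq\sum_a\int_{I_a}F_a\geq(1-\eta)M$ eventually.
Lemma~\ref{lhome} then gives $\sum_jw_j\geq(1-2\eta)M$ eventually.

Let $J_a=\{j:\ a(j)=a,\ w_j>0\}$ and $\mu_a=\sum_{j\in J_a}w_j$. The windows
with $\mu_a\geq\eta$ have total weight at least $(1-3\eta)M$. By the
Cauchy--Schwarz inequality, the sum of $\mu_a^2/|J_a|$ over these windows is at
least $(1-3\eta)^2M^2/r$. So we can choose $a$ with
\begin{equation}\label{echoice}
\mu_a\geq\eta,\qquad\mu_a^2/|J_a|\geq(1-3\eta)^2M/r.
\end{equation}
From now on $F=F_a$, $J=J_a$, and $s=D(\theta-\theta_a)$.

\medskip\noindent{\bf Step 2: locating the functionals.}
For an integer $q\geq1$ and a real $\beta$, let $b=\beta-q\theta_a$ and
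\begin{equation}\label{ewave}
P_{q,\beta}(\theta)=\cos b\,\cos q\theta
-\sin b\,\frac{\sin\theta}{\sin\theta_a}\,\sin q\theta.
\end{equation}
This is an even trigonometric polynomial of degree at most $q+1$, bounded by
$C$. It equals $\cos(qs/D+\beta)$ up to an error of at most $C|s|/D$. Also
$P_{q,\beta}=\cos\beta\,P_{q,0}+\sin\beta\,P_{q,\pi/2}$.

Let $\Psi$ be the vector consisting of the constant $1$ and the polynomials
$P_{q,0}$ and $P_{q,\pi/2}$, where
$$
q\in\big\{\lfloor2\pi lD/L\rfloor,\ \lfloor2\pi lD/L\rfloor+1\big\},\qquad
l=1,\dots,K.
$$
The coordinates of $F\Psi$ are odd, and eventually have degree at most
$(\eta+\lambda)D+3\leq D$. As a function of $s$, $\Psi$ converges locally
uniformly to an $L$-periodic curve $\psi$. The coordinates of $\psi$ span the
trigonometric polynomials of degree at most $K$ on the circle $\R/L\Z$. So
$\psi$ is injective on this circle, and its values at any $2K$ distinct points
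are linearly independent.

For $v_j(F)\neq0$ let $y_j=v_j(F\Psi)/v_j(F)$, and let $\nu$ be the measure with
mass $|v_j(F)|$ at each $y_j$. We claim that $\nu$ converges weakly to the
distribution of $\psi(U)$. For a fixed vector $\alpha$ and a fixed real $t$,
equations~\eqref{eperiod} and~\eqref{ewindow}, together with $\eps\to0$, give
$$
\Phi\big(F(\alpha\cdot\Psi-t)\big)\to E|\alpha\cdot\psi(U)-t|.
$$
The left side is $\int|\alpha\cdot y-t|\dd\nu(y)$ plus a term that does not
depend on $t$. Second differences in $t$ remove this term. They show that the
$\nu$-integral of every tent function of $\alpha\cdot y$ has the required limit.
The total mass of $\nu$ is $\Phi(F)\to1$. Hence all one-dimensional projections
of $\nu$ converge weakly, and the claim follows from the Cram\'er--Wold theorem.

Let $s_j\in\R/L\Z$ minimize $|y_j-\psi(s_j)|$. Any choice of the nearest point
is continuous at the points of the curve. So the measure with masses $|v_j(F)|$
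at the $s_j$ tends to the uniform distribution on the circle. Also, after
removing from $J$ indices of total weight $o(1)$, we have
$\max_{j\in J}|y_j-\psi(s_j)|\to0$. Since $\mu_a\geq\eta$, the remaining weight
is $(1-o(1))\mu_a$.

\medskip\noindent{\bf Step 3: selecting heavy functionals.}
Divide the circle into $2KA$ equal arcs. We let the integer $A$ tend to infinity
so slowly that every arc has weight at most $(1+o(1))/(2KA)$. Suppose that an arc
contains $N\geq1$ of the points $s_j$, $j\in J$, with total weight $w$. The
heaviest of them has weight at least $w/N\geq(1-o(1))\,2KA\,w^2/N$. By the
Cauchy--Schwarz inequality, the heaviest points of all the arcs together weigh
at least $(1-o(1))\,2KA\,\mu_a^2/|J_a|$.

Translation by $L/(2K)=\pi/\lambda$ splits the arcs into $A$ orbits. Let $S$
consist of the indices of the heaviest points of the arcs in the best orbit.
By~\eqref{echoice}, eventually
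\begin{equation}\label{ekappa}
\kappa:=\sum_{j\in S}|v_j(F)|\geq(1-o(1))(1-3\eta)^2\,\frac{2KM}{r}
\geq(1-O(\eta))\frac Dr.
\end{equation}
Along a subsequence there is a fixed real $z_0$ such that the $s_j$, $j\in S$,
are within $o(1)$ of distinct points of $z_0+(\pi/\lambda)\Z$ modulo $L$.

\medskip\noindent{\bf Step 4: a polynomial that they annihilate.}
Let $\beta=-\pi/2-\lambda z_0$ and $Q_0=P_{q,\beta}$, where $q$ is
$\lfloor\lambda D\rfloor$ or $\lfloor\lambda D\rfloor+1$. The two corresponding
values of $b$ differ by $\theta_a\in[\eta,\pi-\eta]$. So we can choose $q$ with
$|\cos b|\geq\sin(\eta/2)$. Differentiating~\eqref{ewave}, we get for all
$\theta$
\begin{equation}\label{esimple}
Q_0^2+q^{-2}({\rm d}Q_0/{\rm d}\theta)^2\geq\cos^2b-C/q\geq c.
\end{equation}
We have $Q_0=\alpha_0\cdot\Psi$ for a unit vector $\alpha_0$ with
$\alpha_0\cdot\psi(s)=\sin(\lambda(s-z_0))$. Hence $\alpha_0\cdot y_j=o(1)$ for
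$j\in S$. These $y_j$ are within $o(1)$ of distinct members of a fixed linearly
independent set. So there is $\alpha=\alpha_0+o(1)$ with $\alpha\cdot y_j=0$ for
all $j\in S$. Let $Q=\alpha\cdot\Psi$. Then
\begin{equation}\label{ekill}
v_j(FQ)=0\qquad\mbox{for all }j\in S.
\end{equation}
Regard $Q$ as a function of $s$. The difference $Q-Q_0$ is $o(1)$ uniformly, and
by Fact~\ref{fbern} so is its derivative. With~\eqref{esimple} and
Fact~\ref{fbern} we obtain $|Q|+|Q'|\geq c$ and $|Q''|\leq C$ everywhere.
Moreover, $Q\to\sin(\lambda(s-z_0))$ locally uniformly. Since $Q''$ is bounded,
the first derivatives converge as well.

\medskip\noindent{\bf Step 5: comparing second differences.}
Let $t=2\sqrt\eps$. For the true norm,
\begin{equation}\label{esecond}
\|F(Q+t)\|+\|F(Q-t)\|-2\|FQ\|=2\int W_a\,\max(t-|Q|,0)\dd s.
\end{equation}
On an interval of small constant length that contains a point with $|Q|\leq t$,
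we have $|Q'|\geq c$ throughout. So by~\eqref{ewindow} a unit interval at $s$
contributes at most $Ct^2/(1+s^2)$ to the integral, and the tails are uniformly
negligible. The neighborhood of a fixed zero $z\in z_0+(\pi/\lambda)\Z$
contributes $(W(z)/\lambda+o(1))t^2$. By~\eqref{eperiod} we have
$\sum_zW(z)=2K/L=\lambda/\pi$. Hence~\eqref{esecond} equals $(2/\pi+o(1))t^2$.
Each of the three norms in~\eqref{esecond} tends to
$E|\sin(\lambda(U-z_0))|=2/\pi$.

Now form the same second difference for $\Phi$. Every $j$ contributes a
non-negative amount, and by~\eqref{ekill} each $j\in S$ contributes
$2t|v_j(F)|$. Since the sampler has distortion $\eps$,
$$
2\kappa t\leq\Big(\frac2\pi+o(1)\Big)t^2+\Big(\frac8\pi+o(1)\Big)\eps.
$$
This says that $\kappa\leq(4/\pi+o(1))\sqrt\eps$. With~\eqref{ekappa} we get
$\liminf r\sqrt\eps/d\geq(1-O(\eta))\pi/4$, and $\eta$ was arbitrary.
\end{proof}

\subsection{A quadrature rule for absolute values}

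\begin{proof}[Proof of Lemma~\ref{lquad}]
By homogeneity we may assume $\|f\|_*\leq1$. Divide $[0,1]^k$ into cells of side
$h$. In each cell replace Lebesgue measure by the uniform measure of the same
mass on a fine finite grid. As $f$ is $C$-Lipschitz, we can do this so that
$\int|f|$ changes by at most $h^{k+2}$ for every $f$.

Consider the non-negative measures on the grid of one cell that have the same
moments of degree at most $k+1$ as the uniform one. They form a polytope defined
by a bounded number of equations, so each vertex has at most $C$ atoms. Write
the uniform measure as a convex combination of vertices, and pick a vertex at
random accordingly. Do this independently in all cells, and let $\mu$ be the sum
of the chosen measures.

Fix $f$. The errors $e_Q$ made in integrating $|f|$ over the cells $Q$ are
independent and have mean zero. We give deterministic bounds $|e_Q|\leq b_Q$
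with
\begin{equation}\label{evar}
\sum_Qb_Q^2\leq Ch^{k+3}.
\end{equation}
If $f$ has no zero in $Q$, then $|f|$ is within $Ch^{k+2}$ of a polynomial of
degree $k+1$ on $Q$. We take $b_Q=Ch^{2k+2}$, and these cells contribute at most
$Ch^{3k+4}$. Otherwise choose a zero $z_Q\in Q$. Bounding the oscillation of $f$
on $Q$, we can take $b_Q=Ch^{k+1}(|\nabla f(z_Q)|+h)$. For a large constant $A$,
the cells with $|\nabla f(z_Q)|<Ah$ contribute at most $Ch^{k+4}$.

It remains to count the cells with $\lambda\leq|\nabla f(z_Q)|<2\lambda$, for
each $\lambda=2^iAh\leq C$, $i\geq0$. Group the cells into at most
$C\lambda^{-k}$ boxes with sides at most $c\lambda$. Suppose that a box contains
such a point $z_Q$. The second derivatives of $f$ are bounded, so throughout the
box $|\nabla f|\leq3\lambda$, and one fixed partial derivative has absolute
value at least $\lambda/(2\sqrt k)$. Each column of cells in that direction
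therefore meets the zero set in at most $C$ cells of the box. So the number of
cells in question is at most
$C\lambda^{-k}(\lambda/h)^{k-1}=Ch^{1-k}/\lambda$. They contribute at most
$C\lambda h^{k+3}$, and summing over $\lambda$ proves~\eqref{evar}. By
Hoeffding's inequality,
\begin{equation}\label{ehoef}
P\Big(\Big|\sum_Qe_Q\Big|>t\,h^{(k+3)/2}\Big)\leq2e^{-ct^2}.
\end{equation}

Finally we make the bound uniform in $f$. The Taylor polynomial of $f$ of degree
$l-1$ at the origin has error at most $(2\pi k)^l/l!$ on the cube. This is at
most $h^{k+2}$ for some $l\leq C\ln(1/h)$. The polynomial has at most $l^k$
coefficients, each bounded by $C$. Round them to multiples of $h^{k+2}/l^k$, and
keep one function $f$ for each rounded polynomial that occurs. This gives a
$Ch^{k+2}$-net of $\{f:\|f\|_*\leq1\}$ in the supremum norm, of size at most
$\exp(C(\ln(1/h))^{k+1})$.

Take $t=C(\ln(1/h))^{(k+1)/2}$ in~\eqref{ehoef}. By a union bound, some outcome
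of $\mu$ works for the whole net. Passing from the net to a general $f$ adds an
error of at most $Ch^{k+2}$.
\end{proof}

\end{document}
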